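# A Phase Transition in the Input–Output Coupling of Stochastic Interpolation Models between Two Finite Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

The oracle sampler of a stochastic interpolant between two finite samples starts at a source sample and ends at a target sample. We determine how the second depends on the first when the data have $d\to\infty$ independent coordinates. The sampler acquires and releases training samples at deterministic times, given by the rate region of a multiple-access channel. If it always holds at least one sample, its output is asymptotically independent of its input in total variation. For almost all admissible exponential sample sizes, we prove that the coordinates of the whole trajectory follow an explicit scalar switching process. For two standard Gaussian samples of size $n$ and the classical schedule, the input–output correlation is $0$ below $n=3^{d/4}$ and jumps to $1/3$ there. When $n=3^{d/4}e^{\lambda\sqrt d}$, it tends to $1/3$ with probability $\Phi(\sqrt6\,\lambda)$ and to $0$ otherwise. The results cover both deterministic and stochastic generation.

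## 1 Introduction

Stochastic interpolation models (Albergo, Boffi, and Vanden-Eijnden 2023) learn a transport between two distributions from unpaired samples. With finite data, the exact minimizer of the training objective memorizes: it outputs only training samples (Gao and Li 2024; Bertrand et al. 2025).

Li, Lin, and Yu (2026) quantify this effect, and in an appendix they let *both* endpoints be empirical measures. They observe that the oracle field is then a softmax over source–target pairs, and they show that the output has the empirical target law. This does not say whether the output has anything to do with the input. When the model translates one dataset into another, that dependence is what matters. We therefore ask which coupling of the two samples the oracle generates.

The closest theory concerns one empirical endpoint. Using the random energy model, Biroli et al. (2024) locate a collapse time at which the softmax concentrates on a single sample; see also Ambrogioni (2023). Hunt, Kamb, and Ganguli (2026) give an information-theoretic version for general corruption channels. These criteria describe the posterior at one time and do not determine the joint law of the two ends of a trajectory. On couplings, Reu et al. (2025) show that noiseless interpolants can memorize their training pairs and that noise disrupts this. De Bortoli et al. (2023) show that bridge matching need not preserve its training coupling. To our knowledge, neither the high-dimensional threshold at which the coupling changes nor the coupling that replaces it was known.

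In this paper, we view the two samples as the random codebooks of a multiple-access channel. The fixed-time picture then comes from information theory, through the rate region of Ahlswede (1971) and Liao (1972) and the output statistics of random codes (Steinberg 1998; Bandemer, El Gamal, and Kim 2015). Our work is to follow the sampler across the boundaries of that region. At a boundary, the trajectory already depends on the whole training set, and a deterministic sampler might return to a sample that it has released.

Our contributions are the following.

- We give a condition under which the output is asymptotically independent of the input. It holds for all subexponential sample sizes.
- We identify the limit of the entire trajectory, with no margin or selector-stability assumption. For Gaussian data this gives the input–output correlation in closed form.
- We show that this correlation is discontinuous in the sample size, and we find its two-point limit law in the critical window.

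## 2 Preliminary: Interpolation between Two Samples

Let $\mathcal D=(X_1,\dots,X_n,Y_1,\dots,Y_m)$ be the training set in $\mathbb R^d$. The target is $\rho_0=\frac1n\sum_i\delta_{X_i}$ and the source is $\rho_1=\frac1m\sum_j\delta_{Y_j}$. The interpolation marginal is
$$\rho_t=\frac1{nm}\sum_{i,j}\mathcal N\big(\alpha(t)X_i+\beta(t)Y_j,\ \gamma^2(t)I_d\big).$$
Let $\omega_{ij}(z,t)\propto\exp\{-\|z-\alpha X_i-\beta Y_j\|^2/(2\gamma^2)\}$ be the posterior weights. With oracle velocity $b^*$, oracle score $s^*$ and noise level $\zeta\ge0$, the drift $F=b^*-\zeta s^*$ is
$$F(z,t)=\kappa z+\sum_{i,j}\omega_{ij}(z,t)\,(c_xX_i+c_yY_j),\tag{1}$$
where $\kappa=\gamma'/\gamma+\zeta/\gamma^2$, $c_x=\alpha'-\kappa\alpha$ and $c_y=\beta'-\kappa\beta$.

Generation runs from $t=1$ to $t=0$, and the words "before" and "after" refer to this order. The sampler solves
$$Z_t=Z_s-\int_t^sF(Z_r,r)\,dr+M_t-M_s,\qquad t<s,\tag{2}$$
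where $M$ has independent centered Gaussian increments of covariance $2\int_t^s\zeta\cdot I_d$. The choice $\zeta=0$ gives deterministic generation.

### 2.1 Setting and Notation

**Assumption 1.** The laws $P,Q$ on $\mathbb R$ are not point masses. Each is a compactly supported law convolved with a Gaussian, of variance $\nu_P\ge0$ and $\nu_Q\ge0$ respectively. The samples $X_i\sim P^{\otimes d}$ and $Y_j\sim Q^{\otimes d}$ are independent, and
$$\tfrac1d\log n\to R_x\in[0,\operatorname{Ent}(P)),\qquad \tfrac1d\log m\to R_y\in[0,\operatorname{Ent}(Q)).$$
Here $\operatorname{Ent}$ is Shannon entropy, taken to be infinite for a law that is not discrete.

**Assumption 2.** The functions $\alpha,\beta,\gamma$ are continuous on $[0,1]$. On $(0,1)$ they are positive and $C^1$, with integrable derivatives. They satisfy $\alpha(0)=\beta(1)=1$ and $\alpha(1)=\beta(0)=\gamma(0)=\gamma(1)=0$. The ratios $\alpha/\gamma$ and $\gamma/\beta$ decrease strictly from $\infty$ to $0$. The function $\zeta$ is continuous on $(0,1)$, and $\int_0^1\zeta/\gamma<\infty$.

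Both assumptions hold throughout. The *classical schedule* is $\alpha=1-t$, $\beta=t$, $\gamma=\sigma\sqrt{t(1-t)}$. Li, Lin, and Yu (2026) use it with $\sigma=1$.

Given $\mathcal D$, the drift is Lipschitz in $z$, locally uniformly in $t\in(0,1)$. By the Fokker–Planck equation, a solution started from $\rho_s$ has law $\rho_t$ at every $t<s$. These solutions are consistent as $s\uparrow1$, so they define a process on $(0,1)$ that is unique in law. This is the oracle sampler. For $\zeta=0$, it leaves its source sample in a random Gaussian direction and is deterministic afterwards.

The drift is a conditional expectation of $\alpha'X_i+\beta'Y_j+(\gamma'+\zeta/\gamma)\eta$, with $\eta$ the interpolation noise. The inequalities of Jensen, Minkowski and Doob therefore give, for each coordinate $k$,
$$\mathbb E\sup_{t\le r\le s}|Z^{(k)}_r-Z^{(k)}_s|^2\le C\Big(\int_t^s|\alpha'|+|\beta'|+|\gamma'|+\frac\zeta\gamma\Big)^2+C\int_t^s\zeta .\tag{3}$$
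Thus $Z$ extends continuously to $[0,1]$. We write $\pi_d$ for the law of $(Z_0,Z_1)$ given $\mathcal D$. It is a coupling of $\rho_0$ and $\rho_1$.

All limits are as $d\to\infty$. "With high probability" (whp) refers to the training set and the sampler jointly. Scalar functions act on vectors coordinatewise.

## 3 Phases of Oracle Generation

### 3.1 Which Samples the Sampler Holds

Consider the scalar interpolant $u_t=\alpha x+\beta y+\gamma\eta$, where $x\sim P$, $y\sim Q$ and $\eta\sim\mathcal N(0,1)$ are independent. We write the four subsets $S\subseteq\{x,y\}$ as $\varnothing,x,y,xy$. Let $w_S$ be the corresponding part of $(x,y)$, and let $R_S=\sum_{a\in S}R_a$. Define
$$f_S(z,w_S,t)=\kappa z+\mathbb E[c_xx+c_yy\mid u_t=z,\,w_S],\qquad H_S(t)=R_S+h(u_t\mid w_S),$$
where $h$ is differential entropy. The drift $f_\varnothing$ is the population drift, while $f_{xy}$ follows one fixed pair. For $T\subset S$,
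$$H_S-H_T=R_{S\setminus T}-I(w_{S\setminus T};u_t\mid w_T).\tag{4}$$

A *minimizer* at time $t$ is a set $S$ minimizing $H_S(t)$. If it is unique, we call it the *phase*. By (4), the phase is $xy$ exactly when
$$R_x<I(x;u_t\mid y),\qquad R_y<I(y;u_t\mid x),\qquad R_x+R_y<I(x,y;u_t).$$
This is the multiple-access rate region for the input laws $P$ and $Q$.

We say that $a\in\{x,y\}$ is *resolved* at $t$ if it belongs to every minimizer. The times at which $a$ is resolved form an open set, whose components we call *episodes* of type $a$.

**Proposition 1.**

1. The sets $x$ and $y$ are never both minimizers.
2. $H_{xy}-H_y$ is strictly increasing in $t$, and $H_{xy}-H_x$ is strictly decreasing.
3. Near $t=1$, $y$ is resolved, and near $t=0$, $x$ is resolved. If $R_x,R_y>0$, the phases there are $y$ and $x$ respectively.

The *weight* of the index $i$ is $\sum_j\omega_{ij}$, and that of $j$ is $\sum_i\omega_{ij}$. For an episode $e$, let $V_e$ be the training sample of its type whose index has the largest weight at the midpoint of $e$, along the trajectory. We say that the sampler *holds* $V_e$ during $e$. In phase $S$, the tuple of held samples is denoted $V_S$.

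**Proposition 2.**

1. For every compact subinterval $K$ of an episode $e$, there is $c>0$ such that whp the index of $V_e$ has weight at least $1-e^{-cd}$ throughout $K$.
2. At a time $t$ with phase $S$, $\ \|F(Z_t,t)-f_S(Z_t,V_S,t)\|=o_P(\sqrt d)$.
3. Whp, $Z_1$ is the first source sample held and $Z_0$ is the last target sample held.

So the sampler begins by holding a source sample and ends by holding a target sample. By Proposition 1(1), it cannot exchange one directly for the other. It must pass through a time at which it holds both or neither.

### 3.2 Independence of Input and Output

**Theorem 1.** If $\varnothing$ is not a minimizer at any time, then
$$\mathbb E\,\|\pi_d-\rho_0\otimes\rho_1\|_{\mathrm{TV}}\to0 .$$
This holds in particular when $R_x+R_y<\inf_tI(x,y;u_t)$, and this infimum is positive.

Any limiting dependence between input and output therefore requires exponentially many training pairs, whatever the sampling noise $\zeta$.

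### 3.3 The Limiting Trajectory

To describe the remaining cases, we exclude degenerate ties.

**Assumption 3.** The rates are positive, and the minimizer is unique except at finitely many times. At each of those times there are exactly two minimizers, namely the phase just before and the phase just after.

This holds for Lebesgue-almost every pair of rates allowed by Assumption 1 (Appendix A.1). By Proposition 1(1), consecutive phases are nested.

We define a scalar *switching process* $z_t$, which carries labels $v_S$ in phase $S$.

- It starts in phase $y$ with a label of law $Q$, and has the conditional marginals of $u_t$ given that label.
- In phase $S$, it solves the scalar version of (2) with drift $f_S(\cdot,v_S,t)$.
- When the phase shrinks, it drops the labels that leave.
- When the phase grows from $S$ to $S'$ at time $\tau$, it *acquires* new labels. They are drawn with fresh randomness from the law of $w_{S'\setminus S}$ given $u_\tau=z_\tau$ and $w_S=v_S$.

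Each rule preserves the identity in law $(v_S,z_t)\sim(w_S,u_t)$. Hence (3) also holds for $z$. Moreover, $z_1$ is the first $y$-label and $z_0$ is the last $x$-label.

**Theorem 2.** Under Assumption 3,
$$\frac1d\sum_{k=1}^d\delta_{Z^{(k)}}\ \longrightarrow\ \operatorname{Law}(z)$$
weakly on $C[0,1]$, in probability. Also $\frac1d\langle Z_0,Z_1\rangle\to\mathbb E[z_0z_1]$ in probability. Whp, different episodes of the same type hold different indices.

For example, suppose that the phases are $y,\varnothing,x$ and that $\zeta=0$. The switching times solve $I(y;u_{t_+})=R_y$ and $I(x;u_{t_-})=R_x$. A typical coordinate of the input is first noised to $u_{t_+}$. It is then moved by the increasing map onto the law of $u_{t_-}$. Finally, it is replaced by a posterior draw of $x$. In this last step the randomness of the training set acts as fresh noise, although the dynamics are deterministic.

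## 4 Generation with Gaussian Endpoints

In this section, $P=Q=\mathcal N(0,1)$ and the schedule is classical. Put $\Sigma=\alpha^2+\beta^2+\gamma^2$.

### 4.1 The Input–Output Correlation

**Corollary 1.** Suppose that Assumption 3 holds and that the phase $\varnothing$ occurs. Then it occupies an interval $(t_-,t_+)$, and $\frac1d\langle Z_0,Z_1\rangle$ converges in probability to
$$\frac{\alpha(t_-)\,\beta(t_+)}{\sqrt{\Sigma(t_-)\Sigma(t_+)}}\exp\Big(-\int_{t_-}^{t_+}\frac\zeta\Sigma\Big).$$
This number is positive and at most $\sqrt{(1-e^{-2R_x})(1-e^{-2R_y})}$.

Under Assumption 3, the condition of Theorem 1 is thus also necessary for Gaussian data. Sampling noise affects the correlation only while no sample is held.

**Corollary 2.** Let $n=m$, $\zeta=0$ and $n^{2/d}\to A>1$. If $A^2<1+2/\sigma^2$, the limiting correlation is $0$. If $A^2>1+2/\sigma^2$ and $A(A-1)^2\ne\sigma^{-4}$, it is
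$$\min\Big\{1-\frac1A,\ \ \frac{A^2-1+\sqrt{(A^2-1)^2-4\sigma^{-4}}}{2A^2}\Big\}.$$
In comparison, the largest mean cosine of a matching between the two samples tends to $\sqrt{1-1/A}$.

The population ODE in this example maps every input to itself. The finite-sample oracle achieves at most the *square* of the best available correlation. For $\sigma=1$, the formulas give the following values.

| $n^{1/d}$ | $1.2$ | just below $3^{1/4}$ | just above $3^{1/4}$ | $1.5$ | $2$ |
|---|---|---|---|---|---|
| Oracle ODE | $0$ | $0$ | $0.333$ | $0.556$ | $0.750$ |
| Best matching | $0.553$ | $0.650$ | $0.650$ | $0.745$ | $0.866$ |

### 4.2 The Critical Window

At the threshold, $\varnothing$ is a minimizer only at $t=1/2$, and Assumption 3 fails. The next result resolves the jump. We write $\Phi$ for the standard normal distribution function.

**Theorem 3.** Let $n=m$ and
$$\log n=\frac d4\log\Big(1+\frac2{\sigma^2}\Big)+\lambda\sqrt d+o(\sqrt d),\qquad\lambda\in\mathbb R .$$
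For every $\zeta$ allowed by Assumption 2,
$$\frac1d\langle Z_0,Z_1\rangle\ \Longrightarrow\ \frac1{2+\sigma^2}\cdot\operatorname{Bernoulli}\Big(\Phi\big(\lambda\sqrt{4+2\sigma^2}\big)\Big).$$

Intermediate correlations do not occur. A trajectory either carries its pair through $t=1/2$ or replaces both members of the pair there. The limiting probability of replacement is the same for deterministic and stochastic generation. It has the form of the normal approximation to a decoding error probability (Polyanskiy, Poor, and Verdú 2010).

## 5 Conclusion and Future Work

The coupling generated between two finite samples is governed by four scalar entropy curves. When the sampler always holds some training sample, it reproduces the independent coupling on which it was trained. Limiting dependence requires a time at which it holds none, and for Gaussian data that dependence appears discontinuously. Our results concern the continuous-time oracle and independent coordinates. Extensions to dependent coordinates, Euler discretization and learned fields remain open.

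## Appendix A. Proofs of the Main Results

We first record three facts that are used repeatedly.

*Regularity.* Let $p_{S,t}(z\mid w_S)$ be the density of $u_t$ given $w_S$. On vectors, it denotes the product over coordinates. Given $w_S$, the variable $u_t$ is a linear function of $w_S$, plus a bounded variable, plus an independent Gaussian of variance at least $\gamma^2$. Hence $\log p_{S,t}$ is continuous with at most quadratic growth, and $H_S$ is $C^1$.

The posterior means of $x$ and $y$ are affine in $(z,w_S)$ and in the posterior means of their bounded parts. The derivatives of the latter are multiples of covariances of bounded variables. So these means, and $f_S$, are Lipschitz in $(z,w_S)$, locally uniformly in $t$.

*Norm bounds.* Fix a compact interval $K\subset(0,1)$. A Chernoff bound and a union bound show that whp all training samples have norm at most $C\sqrt d$. On any fixed subinterval of length $\delta$, the oscillation of $M$ is whp at most $C\sqrt{\delta d}$, by Doob's inequality and the law of large numbers over coordinates. By (1) and Grönwall's inequality, whp $\sup_K\|Z_t\|\le C\sqrt d$.

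*Planting.* To plant at time $t$, draw $(i_*,j_*)$ with probabilities $\omega_{ij}(Z_t,t)$, independently of the later noise. Since $Z_t\sim\rho_t$ given $\mathcal D$, this pair is uniform and independent of $\mathcal D$. Moreover,
$$Z_t=\alpha X_{i_*}+\beta Y_{j_*}+\gamma\eta$$
with an independent standard Gaussian vector $\eta$.

### A.1 Proof of Proposition 1

(1) Since $x$ and $y$ are independent,
$$H_x+H_y-H_\varnothing-H_{xy}=I(x;y\mid u_t).$$
The right side is positive. Indeed, the posterior density with respect to $P\otimes Q$ is a product function times $e^{-\alpha\beta xy/\gamma^2}$, and neither law is a point mass. If $x$ and $y$ were both minimizers, the left side would be nonpositive.

(2) The quantity $I(x;u_t\mid y)=I(x;\frac\alpha\gamma x+\eta)$ is strictly increasing in $\alpha/\gamma$. Its derivative in $(\alpha/\gamma)^2$ is half the minimum mean-square error (Guo, Shamai, and Verdú 2005). The same holds for $y$ with $\beta/\gamma$. Now apply (4).

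(3) Lower semicontinuity of mutual information gives $\liminf_{t\to1}I(y;u_t)\ge\operatorname{Ent}(Q)>R_y$. Also $I(y;u_t\mid x)\ge I(y;u_t)$. So near $t=1$, adding $y$ to a set lowers $H$. If $R_x>0$, adding $x$ raises $H$ there, because $I(x;u_t)\le I(x;u_t\mid y)\to0$. The other endpoint is symmetric. ∎

*Genericity of Assumption 3.* A tie between $S\ne T$ has the form $R_S-R_T=g(t)$, with $g\in C^1$ independent of the rates. By Sard's theorem, all such ties are transversal for almost all rates. By part (3), ties among minimizers lie in a compact subinterval, so there are finitely many. A three-way tie imposes two independent linear equations on $(R_x,R_y)$. It therefore confines the rates to a $C^1$ curve, which is a null set.

### A.2 Proof of Proposition 2

We first treat a fixed time, using the standard planted-model and two-replica arguments.

**Lemma S1.** Plant at time $t$, and let $W_S$ be the $S$-part of $(X_{i_*},Y_{j_*})$.

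(a) The pairs that agree with $(i_*,j_*)$ exactly on $T$ have total weight at most $\exp\{-d(H_T-\min_SH_S)+o_P(d)\}$.

(b) If the phase is $S$, then $\|F(Z_t,t)-f_S(Z_t,W_S,t)\|=o_P(\sqrt d)$.

*Proof.* We drop $t$ from the notation. Let $N_T=1,n,m,nm$ for $T=\varnothing,x,y,xy$, and put $A_T=p_T(Z\mid W_T)/N_T$. By the law of large numbers, $-\frac1d\log A_T\to H_T$.

Write $\rho(Z)=\sum_T\rho^T$, where $\rho^T$ collects the pairs that agree with the planted pair exactly on $T$. There are at most $nm/N_T$ of them. Integrating out the unplanted samples gives
$$\mathbb E[\rho^T/A_T]\le1 .$$
Let $q$ be the density of $Z$ given $\mathcal D$ and the planted indices in $S$. Then $\rho\ge q/N_S$ and $\mathbb E[p_S(Z\mid W_S)/q(Z)]=1$, so
$$\mathbb E[A_S/\rho(Z)]\le1 .$$
Hence $\rho^T/\rho(Z)=O_P(A_T/A_S)$ for every $S$. This proves (a).

For (b), let $\hat x(z,w_S)=\mathbb E[x\mid u_t=z,w_S]$. Put $D_{ij}=X_i-\hat x(Z,(X_i,Y_j)_S)$ and $D=D_{i_*j_*}$. Call a pair *bad* if $|\langle D,D_{ij}\rangle|>\epsilon d$, and let $\rho^{\rm bad}$ be the part of $\rho^S$ coming from bad pairs. The same integration gives
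$$\mathbb E[\rho^{\rm bad}/A_S]\le\mathbb P(|\langle D,D''\rangle|>\epsilon d),$$
where $D''$ is a conditionally independent copy of $D$ given $(Z,W_S)$. This inner product is a sum of $d$ i.i.d. centered terms, so the probability tends to zero. Combined with the bound on $A_S/\rho(Z)$ and with (a), this shows that the total weight of bad pairs is $o_P(1)$.

Now draw a second pair with probabilities $\omega_{ij}$, and let $D'$ be its vector. Then $\langle D,D'\rangle=o_P(d)$ and $\mathbb E\langle D,D'\rangle^2\le\mathbb E\|D\|^4=O(d^2)$. The two pairs are i.i.d. given $(Z,\mathcal D)$, so
$$\mathbb E\Big\|\sum_{i,j}\omega_{ij}D_{ij}\Big\|^2=\mathbb E\langle D,D'\rangle=o(d).$$
By (a), the Lipschitz property of $\hat x$ and the norm bounds, it follows that $\sum\omega_{ij}X_i=\hat x(Z,W_S)+o_P(\sqrt d)$. The same argument applies to $\sum\omega_{ij}Y_j$. Substituting in (1) proves (b). ∎

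*Proof of Proposition 2.* (1) Enlarge $K$ so that it contains the midpoint of $e$, and let $a$ be the type of $e$. By compactness,
$$g=\min_{t\in K}\Big(\min_{T\not\ni a}H_T-\min_TH_T\Big)>0 .$$
Fix a grid of mesh $\delta$ in $K$. By Lemma S1(a), whp one index of type $a$ has weight at least $1-e^{-gd/2}$ at each grid time.

By the norm bounds, whp every exponent $\|Z_t-\alpha X_i-\beta Y_j\|^2/(2\gamma^2)$ varies by at most $C\sqrt\delta\,d$ within a cell. Choose $\delta$ so that this is at most $gd/16$. The leading index then keeps weight at least $1-e^{-gd/4}$ throughout the cell. It is therefore the same index in all cells.

(2) By part (1) and Lemma S1(a), at any fixed time the planted indices of the resolved types are whp the held ones. Now apply Lemma S1(b).

(3) Let $V$ be the sample of the $y$-episode adjacent to $1$. Planting at a time $t$ in that episode gives $\|Z_t-V\|^2/d\to\mathbb E(u_t-y)^2$. Letting $t\uparrow1$ and using (3), we get $\|Z_1-V\|=o_P(\sqrt d)$.

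At a fixed time in the episode, any $Y_j$ within $\epsilon\sqrt d$ of $V$ has at least $e^{-C\epsilon d}$ times the weight of $V$. For small $\epsilon$, part (1) forces $j$ to be the index of $V$. Since $Z_1$ is a source sample, $Z_1=V$ whp. The argument for $Z_0$ is the same. ∎

### A.3 Proof of Theorem 1

Let $(t_y,1)$ be the first $y$-episode and $(0,t_x)$ the last $x$-episode. We claim that $t_y<t_x$.

Suppose instead that $t_x\le t_y$. At $t_y$, some minimizer omits $y$, and by hypothesis it is $x$. By Proposition 1(2), $xy$ is not a minimizer anywhere on $(0,t_y)$. So $(0,t_y]$ is covered by the two relatively closed sets on which $x$ and $y$ are minimizers. These sets are disjoint by Proposition 1(1), so the second is empty by connectedness. But at $t_x$ some minimizer omits $x$, and it must be $y$. This is a contradiction.

Now plant at a time in $(t_y,t_x)$. By Lemma S1(a) and Proposition 2, whp $(Z_0,Z_1)=(X_{i_*},Y_{j_*})$. Given $\mathcal D$, the right side has law $\rho_0\otimes\rho_1$. The coupling inequality gives the total variation limit.

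If $R_x+R_y<I(x,y;u_t)$, then $H_{xy}<H_\varnothing$. Finally, $I(x,y;u_t)$ is continuous and positive on $(0,1)$. Its lower limits at the endpoints are at least $\operatorname{Ent}(P)$ and $\operatorname{Ent}(Q)$, so its infimum is positive. ∎

### A.4 Proof of Theorem 2

Fix $t_0$ in the first phase and $t_1$ in the last. Give the scalar process an extra label $x_*$, drawn at time $t_0$ from the posterior of $x$ given $z_{t_0}$ and the first $y$-label. It does not affect the dynamics. We call $x_*$, and every label that has been dropped, *old*.

The following lemma shows that old labels cannot stand in for new ones.

**Lemma S2.** Suppose that the phase grows from $S$ to $S'$ at time $\tau$. Complete the current labels $v_S$ to a tuple $v'$ of type $S'$ using old labels. Then $(v',z_\tau)$ does not have the law of $(w_{S'},u_\tau)$.

*Proof.* Suppose that it does. Since $S'$ is a minimizer at $\tau$, equation (4) gives, for each $a\in S'$,
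$$I\big(v'_a;\ v'_{S'\setminus a},z_\tau\big)=I(w_a;u_\tau\mid w_{S'\setminus a})\ge R_a .\tag{5}$$
Equality holds only if $S'\setminus a$ is also a minimizer.

If $v'_x=x_*$, data processing bounds the left side by $I(x;u_{t_0}\mid y)<R_x$. So only dropped labels are used.

By Proposition 1(2), the transitions $xy\to y$ and $x\to xy$ never occur. Before a transition $y\to xy$, we have $I(x;u_t)\le I(x;u_t\mid y)<R_x$, so no $x$-label has been held. Likewise, no $y$-label is acquired after a transition $xy\to x$. We may therefore assume that $S=\varnothing$ and that each label in $v'$ was dropped in a transition into $\varnothing$. Let $s>\tau$ be the largest of these dropping times, and let $v'_a$ be a label dropped at $s$.

Suppose first that $S'=xy$ and that both labels were dropped at $s$. Then $v'\to z_s\to z_\tau$ is a Markov chain. Hence $I(x;u_\tau\mid y)\le I(x;u_s\mid y)$, which contradicts Proposition 1(2).

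Otherwise, $(v'_{S'\setminus a},z_\tau)$ is conditionally independent of $v'_a$ given $z_s$. The left side of (5) is then at most $I(w_a;u_s)$. This is at most $R_a$, because $\varnothing$ is a minimizer at $s$. So equality holds throughout. The only minimizers at $\tau$ are $\varnothing$ and $S'$, and therefore $S'=\{a\}$.

Take $a=x$; the other case is symmetric. Equality in data processing means that the conditional laws of $v'_x$ given $z_s$ and given $z_\tau$ agree almost surely. Both have continuous densities with respect to $P$. Fix $x_1\ne x_2$ in the support of $P$. Then $\ell_s(z_s)=\ell_\tau(z_\tau)$ almost surely, where
$$\ell_t(z)=\log\frac{p_{x,t}(z\mid x_1)}{p_{x,t}(z\mid x_2)}=\frac{\alpha(x_1-x_2)}{\gamma^2+\beta^2\nu_Q}\,z+O(1)$$
uniformly in $z$. The expansion holds because $\partial_z\log p_{x,t}(z\mid x)$ differs from $-(z-\alpha x)/(\gamma^2+\beta^2\nu_Q)$ by a bounded function.

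Thus $\ell_t(u_t)$ is within a bounded distance of a centered Gaussian variable of variance
$$(x_1-x_2)^2k_t(1+\nu_Pk_t),\qquad k_t=\frac{\alpha^2}{\gamma^2+\beta^2\nu_Q}.$$
This variance is determined by the tails of $\ell_t(u_t)$, so $k_s=k_\tau$. But $k_t$ is strictly monotone by Assumption 2, a contradiction. ∎

*Proof of Theorem 2.* Number the acquisitions in the order of generation. At the $q$-th, the phase grows from $S_q$ to $S'_q$ at time $\tau_q$. Put $U_q=S'_q\setminus S_q$.

The *record* $\theta_r$ consists of $x_*$, the first $y$-label, $z_{t_0}$, the noise increments after $t_0$, and the labels from the first $r$ acquisitions. The path $z$, from $t_0$ up to and including the next acquisition time, is a measurable function of $\theta_r$.

Let $\mu_r$ be the law of $\theta_r$. Let $\mu_r^0$ be its law when the acquired labels are instead independent draws from $P$ or $Q$. By Bayes' formula,
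$$\frac{d\mu_r}{d\mu_r^0}=\prod_{q\le r}\frac{p_{S'_q,\tau_q}(z_{\tau_q}\mid v_{S'_q})}{p_{S_q,\tau_q}(z_{\tau_q}\mid v_{S_q})}.$$
Let $\Lambda_r$ be the product of this density over $d$ coordinates.

Plant the sampler at $t_0$. Its record $\Theta_r$ consists of $X_{i_*}$, $Y_{j_*}$, $Z_{t_0}$, the later increments of $M$, and the samples of the episodes that begin at $\tau_1,\dots,\tau_r$. Whp, $Y_{j_*}$ is the first source sample held. Let $\tilde Z$ be the path obtained by applying the scalar solution map to each coordinate of the record.

**Step 1: Tracking.** Consider
$$d^{-1/2}\|F(Z_t,t)-f_{S(t)}(Z_t,V_{S(t)},t)\|,$$
where $S(t)$ is the phase. This is bounded on the event of the norm bounds. By Proposition 2(2), it tends to zero in probability for all but finitely many $t$. So its integral over $[t_1,t_0]$ is $o_P(1)$. The Lipschitz constants of the $f_S$ do not depend on $d$, and Grönwall's inequality gives
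$$\sup_{t_1\le t\le t_0}\|Z_t-\tilde Z_t\|=o_P(\sqrt d).\tag{6}$$
Applying Grönwall's inequality to each coordinate also gives $\frac1d\sum_k\sup_t|Z^{(k)}_t-\tilde Z^{(k)}_t|=o_P(1)$.

**Step 2: Likelihoods at an acquisition.** Consider an acquisition $S\to S'$ at time $\tau$, and fix $t<\tau$ in the new phase. Planting at $t$ shows that the empirical law of the coordinates of $(V_{S'},Z_t)$ converges to the law of $(w_{S'},u_t)$ in the Wasserstein distance $W_2$. Letting $t\uparrow\tau$ and using (3) and (6), we obtain
$$\frac1d\sum_k\delta_{(V^{(k)}_{S'},\,\tilde Z^{(k)}_\tau)}\to\operatorname{Law}(w_{S'},u_\tau)\quad\text{in }W_2,\text{ in probability.}\tag{7}$$
The log-densities have quadratic growth. Hence, for every $T\subset S'$,
$$\frac1d\log\frac{p_{S',\tau}(\tilde Z_\tau\mid V_{S'})}{p_{T,\tau}(\tilde Z_\tau\mid V_T)}\to R_{S'\setminus T}+H_T(\tau)-H_{S'}(\tau).\tag{8}$$
Put $L_r=\prod_{q\le r}N_{U_q}$. Since $H_{S_q}(\tau_q)=H_{S'_q}(\tau_q)$, it follows that
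$$\Lambda_r(\Theta_r)=L_r\,e^{o_P(d)}.\tag{9}$$

**Step 3: Fresh records are typical.** Call $\Theta_r$ *fresh* if its indices of each type, including the planted ones, are distinct. Given $(i_*,j_*)$, there are at most $L_r$ fresh lists of indices. The record built from any *deterministic* fresh list has law $(\mu_r^0)^{\otimes d}$.

Let $\varphi$ be bounded and measurable. Let $\mathcal B$ be the set of records whose coordinate average of $\varphi$ differs from $\int\varphi\,d\mu_r$ by more than a fixed positive amount. By Hoeffding's inequality, $\mu_r^{\otimes d}(\mathcal B)\le2e^{-cd}$. A union bound over lists gives
$$\begin{aligned}\mathbb P\big(\Theta_r\text{ fresh},\ \Theta_r\in\mathcal B,\ \Lambda_r(\Theta_r)\ge L_re^{-cd/2}\big)&\le L_r\,(\mu_r^0)^{\otimes d}\big(\mathcal B\cap\{\Lambda_r\ge L_re^{-cd/2}\}\big)\\&\le e^{cd/2}\mu_r^{\otimes d}(\mathcal B)\to0 .\end{aligned}$$
By (9), we conclude that
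$$\mathbb P(\Theta_r\text{ fresh},\ \Theta_r\in\mathcal B)\to0 .\tag{10}$$
This change of measure is in the spirit of the likelihood encoder (Song, Cuff, and Poor 2016). The union bound makes it valid however the dynamics choose the indices.

**Step 4: Records are fresh.** We use induction on $r$, the case $r=0$ being trivial. Suppose that $\Theta_r$ is whp fresh, and consider the next acquisition, $S\to S'$ at time $\tau$. Freshness can fail in two ways.

First, all the acquired indices may have been used before. Then $(V_{S'},\tilde Z_\tau)$ is obtained from $\Theta_r$ by applying coordinatewise one of the finitely many maps $\theta_r\mapsto(v',z_\tau)$ of Lemma S2. By (10), the empirical law produced by such a map converges to $\operatorname{Law}(v',z_\tau)$. By Lemma S2, this differs from the limit in (7). So this event has probability tending to zero.

Second, we may have $S=\varnothing$ and $S'=xy$, with the index of type $a$ used before and the index of the other type $b$ new. Fix which earlier entry of the record is reused, and consider
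$$\Lambda_r\cdot\frac{p_{xy,\tau}(\tilde Z_\tau\mid V_a,V_b)}{p_{a,\tau}(\tilde Z_\tau\mid V_a)}.$$
For each of the at most $L_rN_b$ deterministic fresh lists, this has mean one, as we see by integrating out $V_b$ first. So its maximum over lists is $O_P(L_rN_b)$. By (8) and (9), its value for the list actually chosen is
$$L_rN_b\exp\{d(H_a(\tau)-H_{xy}(\tau))+o_P(d)\}.$$
Since $H_a(\tau)>H_{xy}(\tau)$, this event also has probability tending to zero.

**Step 5: Conclusion.** By Steps 3 and 4, the empirical law of the coordinate paths of $\tilde Z$ on $[t_1,t_0]$ converges to the law of $z$. Step 1 transfers this to $Z$. Letting $t_0\uparrow1$ and $t_1\downarrow0$, and applying (3) to both processes, gives convergence on $C[0,1]$.

The coordinates of $Z_0$ and $Z_1$ have laws $P$ and $Q$, which have finite fourth moments. Truncation therefore gives the limit of $\frac1d\langle Z_0,Z_1\rangle$. Distinctness of the indices is Step 4. ∎

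### A.5 Proofs of Corollaries 1 and 2

Put $p=\alpha^2/\gamma^2$ and $q=\beta^2/\gamma^2$, so that $pq=\sigma^{-4}$. Up to a common factor, the values of $e^{2H_S}$ for $S=\varnothing,x,y,xy$ are
$$1+p+q,\qquad e^{2R_x}(1+q),\qquad e^{2R_y}(1+p),\qquad e^{2R_x+2R_y}.\tag{11}$$

*Proof of Corollary 1.* The difference $H_x-H_\varnothing$ increases in $t$, and $H_y-H_\varnothing$ decreases. The sublevel sets of $p+q$ are intervals. So the phase $\varnothing$ occupies an interval $(t_-,t_+)$.

On $(t_+,1)$, neither $x$ nor $\varnothing$ is a minimizer, so the first $y$-label is held until $t_+$. Similarly, the last $x$-label is acquired at $t_-$. Hence
$$\mathbb E[z_{t_+}z_1]=\beta(t_+),\qquad \mathbb E[z_0z_1]=\frac{\alpha(t_-)}{\Sigma(t_-)}\,\mathbb E[z_{t_-}z_1].$$
Between these times the drift is $f_\varnothing=(\Sigma'/2+\zeta)z/\Sigma$. It multiplies the covariance with $z_1$ by
$$\sqrt{\Sigma(t_-)/\Sigma(t_+)}\,\exp\Big(-\int_{t_-}^{t_+}\frac\zeta\Sigma\Big).$$
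This proves the formula. The upper bound follows because $H_\varnothing\le H_x$ is equivalent to $\alpha^2/\Sigma\le1-e^{-2R_x}$, and likewise for $y$. ∎

*Proof of Corollary 2.* Since $\min_t(p+q)=2/\sigma^2$, the first case follows from Theorem 1 and the bounded moments of the coordinates.

Let $A^2>1+2/\sigma^2$. At $t=1/2$ we have $A>\sqrt{1+2p}>(1+2p)/(1+p)$, so the phase there is $\varnothing$. The difference $H_\varnothing-H_{xy}$ has two simple zeros, and the differences for all other nested pairs are strictly monotone. By (11), a three-way tie among minimizers requires $\{p,q\}=\{A-1,A(A-1)\}$, which we have excluded. So Assumption 3 holds.

By symmetry, $t_+=1-t_-$, and the limit in Corollary 1 is $p/(1+p+q)$ evaluated at $t_-$. This ratio increases as $t$ decreases. The time $t_-$ is the first time after $1/2$ at which either the ratio reaches $1-1/A$ or $p+q=A^2-1$. Solving the last equation with $pq=\sigma^{-4}$ gives the stated minimum.

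For the matching claim, join $i$ to $j$ when the cosine between $X_i$ and $Y_j$ is at least $c\in(0,1)$. Each edge has probability $(1-c^2)^{d/2+o(d)}$, and every degree is binomial. If $c^2>1-1/A$, whp all but $o(n)$ vertices are isolated. If $c^2<1-1/A$, the mean degree is exponentially large, so whp all degrees are within a factor $1+o(1)$ of it. König's edge-coloring theorem then gives a matching of size $(1-o(1))n$. ∎

### A.6 Proof of Theorem 3

By (11), the minimizers at $t=1/2$ are $\varnothing$ and $xy$, and the phase on either side is $xy$. Moreover, $y$ is resolved on $(1/2,1)$ and $x$ is resolved on $(0,1/2)$.

Let $K=[t_1,t_0]=[\frac12-\delta,\frac12+\delta]$, where $\delta$ is a small constant. The constants $c,c_0,C$ below do not depend on $\delta$. Plant $(i_*,j_*)$ at $t_0$, and write $X=X_{i_*}$, $Y=Y_{j_*}$ and $\omega_*=\omega_{i_*j_*}$. Let $(i',j')$ be the pair held at $t_1$, and define
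$$\mathcal K=\{(i',j')=(i_*,j_*)\}.$$
By Proposition 2, whp $Z_1=Y$ and $Z_0=X_{i'}$.

**Step 1: The two values.** On $\mathcal K$, the correlation is whp $\frac1d\langle X,Y\rangle=o_P(1)$.

For the complement, consider the scalar process that holds two labels down to $t=1/2$, drops both there, and at once acquires two new ones. Steps 1–3 of Appendix A.4 apply to it unchanged. So does the second case of Step 4, because $H_x,H_y>H_{xy}$ at $1/2$. Hence, on $\mathcal K^c$, whp both indices are new and (10) applies. The old $y$-label and the new $x$-label are conditionally independent given $z_{1/2}$. After truncation, the correlation on $\mathcal K^c$ is therefore
$$\frac{\alpha\beta}{\Sigma}\Big(\frac12\Big)+o_P(1)=\frac1{2+\sigma^2}+o_P(1).$$

It remains to prove that $\mathbb P(\mathcal K)\to\mathbb P(G>2\lambda)$, where $G\sim\mathcal N\big(0,\frac2{2+\sigma^2}\big)$.

**Step 2: A comparison path.** Let $\hat Z$ solve (2) on $K$ with drift $f_{xy}(\cdot,X,Y,t)$, the same noise, and $\hat Z_{t_0}=Z_{t_0}$. Then $\hat\eta_t=(\hat Z_t-\alpha X-\beta Y)/\gamma$ is a time-changed stationary Ornstein–Uhlenbeck process, independent of $\mathcal D$. It is constant if $\zeta=0$. Its information density is
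$$\iota_t:=\log\frac{p_{xy,t}(\hat Z_t\mid X,Y)}{p_{\varnothing,t}(\hat Z_t)}=d\,I_t+\sqrt d\,G_t,$$
where
$$I_t=\frac12\log\frac\Sigma{\gamma^2},\qquad G_t=\frac{\|\hat Z_t\|^2/\Sigma-\|\hat\eta_t\|^2}{2\sqrt d}.$$
The process $G_t$ is a normalized sum of i.i.d. centered processes, and $\mathbb E|G_t-G_s|^4\le C|t-s|^2$. It is therefore tight in $C(K)$. Also $G_{1/2}\Rightarrow G$, since its variance is $1-\gamma^2/\Sigma=2/(2+\sigma^2)$.

The function $I_t$ has a strict minimum at $1/2$, and $\log n^2=dI_{1/2}+2\lambda\sqrt d+o(\sqrt d)$. Consequently,
$$d^{-1/2}\inf_{t\in K}\,(\iota_t-\log n^2)\ \Longrightarrow\ G-2\lambda .\tag{12}$$

Write the odds against the planted pair as $(1-\omega_*)/\omega_*=O_1+O_2$, where $O_k(z,t)$ collects the pairs that differ from it in exactly $k$ indices. By the norm bounds, whp each $\log O_k$ is $C\sqrt d$-Lipschitz in $z$. Integrating out the unplanted samples gives, for all $t\in K$,
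$$\mathbb E[O_2(\hat Z_t,t)\mid X,Y,\hat Z]\le n^2e^{-\iota_t},\qquad \mathbb E[O_1(\hat Z_t,t)\mid X,Y,\hat Z]\le e^{-cd}.\tag{13}$$
The second bound holds whp. Its left side is at most $n(p_{x,t}+p_{y,t})/p_{xy,t}$, and $H_x-H_{xy}$ and $H_y-H_{xy}$ are bounded below by a positive constant on $K$. The required law of large numbers is uniform in $t$, by the same tightness argument.

Finally, put $T_{ij}(t)=c_x(t)X_i+c_y(t)Y_j$ and $T_*=T_{i_*j_*}$. By (1),
$$\frac d{dt}(Z_t-\hat Z_t)=\kappa(Z_t-\hat Z_t)+\Delta_t,\qquad \Delta_t=\sum_{i,j}\omega_{ij}(Z_t,t)\big(T_{ij}(t)-T_*(t)\big).\tag{14}$$
Whp, $\|\Delta_t\|\le C\sqrt d\,(1-\omega_*(Z_t,t))$ for all $t\in K$.

**Step 3: Lower bound on $\mathbb P(\mathcal K)$.** Let $\mathcal A$ be the event that $\iota_t\ge\log n^2+\epsilon\sqrt d$ throughout $K$. By (13) and Markov's inequality, whp on $\mathcal A$ both
$$\int_K(O_1+O_2)(\hat Z_t,t)\,dt\quad\text{and}\quad(O_1+O_2)(\hat Z_{t_1},t_1)$$
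are at most $e^{-\epsilon\sqrt d/2}$.

As long as $\|Z_t-\hat Z_t\|\le d^{-1/2}$, the odds at $Z_t$ are at most $C$ times those at $\hat Z_t$. Then (14) gives $\|Z_t-\hat Z_t\|\le C\sqrt d\,e^{-\epsilon\sqrt d/2}$. For large $d$, the distance therefore never reaches $d^{-1/2}$. It follows that $\omega_*(Z_{t_1},t_1)=1-o(1)$, so $\mathcal K$ holds whp on $\mathcal A$. Using (12) and letting $\epsilon\downarrow0$, we obtain
$$\liminf\mathbb P(\mathcal K)\ge\mathbb P(G>2\lambda).$$

**Step 4: A trajectory that ends with its original pair has held it almost throughout.** Put $T=T_*(1/2)$. We show that time spent away from the planted pair moves $\langle Z_t-\hat Z_t,T\rangle$ in one direction only, up to errors of order $\sqrt d$.

Since $\kappa(1/2)\ge0$, we have $|c_x(1/2)|\ge1$. For $i\ne i_*$, the Gaussian small-ball bound for $X_i$ gives
$$\mathbb P\big(\|T_{ij}(1/2)-T\|^2\le c_0d\big)\le(ec_0)^{d/2}.$$
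For small $c_0$, whp none of these at most $n^2$ events occurs.

We now use the identity
$$2\langle T_{ij}-T_*,T_*\rangle=\|T_{ij}\|^2-\|T_*\|^2-\|T_{ij}-T_*\|^2 .$$
By the norm bounds and continuity of $c_x,c_y$, the quantities $\|T_{ij}(t)-T_{ij}(1/2)\|/\sqrt d$ are uniformly small on $K$ when $\delta$ is small. So whp, for all $t\in K$,
$$\langle\Delta_t,T\rangle\le-\frac{c_0d}4(1-\omega_*)+Cd\,O_1(Z_t,t)+\frac12\sum_{i,j}\omega_{ij}\Big|\|T_{ij}(t)\|^2-\|T_*(t)\|^2\Big| .\tag{15}$$
The middle term accounts for the pairs with $i=i_*$ and $j\ne j_*$.

By (14), $\|Z_t-\hat Z_t\|\le C\delta\sqrt d$, so $O_1(Z_t,t)\le e^{C\delta d}O_1(\hat Z_t,t)$. By (13), the integral of the middle term in (15) is $o_P(1)$ for small $\delta$. The last term has expectation $O(\sqrt d)$. Indeed, $\mathbb E[\omega_{ij}(Z_t,t)\mid\mathcal D]=n^{-2}$, and for a uniform pair $\|T_{ij}(t)\|^2$ is a constant multiple of a $\chi^2_d$ variable.

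Next, $\langle\hat Z_{t_1}-\alpha X-\beta Y,T\rangle=O_P(\sqrt d)$, because $\hat\eta_{t_1}$ is independent of $\mathcal D$. On $\mathcal K$, the same bound holds with $Z_{t_1}$ in place of $\hat Z_{t_1}$. This is because $(i',j')$ whp equals a pair planted at $t_1$, whose residual is also an independent Gaussian. Solving (14), we find that on $\mathcal K$,
$$-\int_Ke^{-\int_{t_1}^t\kappa}\,\langle\Delta_t,T\rangle\,dt=\langle Z_{t_1}-\hat Z_{t_1},T\rangle=O_P(\sqrt d).$$
Combining this with (15) yields
$$\mathbf 1_{\mathcal K}\int_K\big(1-\omega_*(Z_t,t)\big)\,dt=O_P(d^{-1/2}).\tag{16}$$

**Step 5: Upper bound on $\mathbb P(\mathcal K)$.** Let $K_d=\{t:|t-\frac12|\le d^{-1/3}\}$. By (16), on $\mathcal K$ the average of $\omega_*$ over $K_d$ is $1-o_P(1)$. Hence
$$\mathbb P(\mathcal K)\le\sup_{t\in K_d}\mathbb E\max_{i,j}\omega_{ij}(Z_t,t)+o(1).$$

We bound the right side as in Verdú and Han (1994). Write $p_{ij}=p_{xy,t}(\cdot\mid X_i,Y_j)$ and $\vartheta=n^2e^{-d^{1/4}}$. Pointwise,
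$$\max_{i,j}p_{ij}\le\vartheta\,p_{\varnothing,t}+\sum_{i,j}p_{ij}\mathbf 1\{p_{ij}>\vartheta\,p_{\varnothing,t}\}.$$
Dividing by $n^2$, integrating over $z$ and averaging over $\mathcal D$ gives
$$\mathbb E\max_{i,j}\omega_{ij}(Z_t,t)\le e^{-d^{1/4}}+\mathbb P\big(\iota_t>\log n^2-d^{1/4}\big).$$
On $K_d$ we have $d(I_t-I_{1/2})=O(d^{1/3})=o(\sqrt d)$. So the right side tends to $\mathbb P(G>2\lambda)$, uniformly in $t\in K_d$.

Together with Step 3, this gives
$$\mathbb P(\mathcal K^c)\to\mathbb P(G\le2\lambda)=\Phi\big(\lambda\sqrt{4+2\sigma^2}\big).$$
The theorem now follows from Step 1. ∎
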